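\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\KCal}{\mathcal{K}}
\newcommand{\HCal}{\mathcal{H}}
\newcommand{\DCal}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{The Global Complexity of Computing the\\ Projection Robust Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection robust Wasserstein (PRW) distance compares two $n$-point measures in $\br^d$ through their most dissimilar $k$-dimensional projections. It is defined by a nonconvex max-min problem over the Stiefel manifold, for which the existing Riemannian algorithms guarantee only a stationary point. In this paper, we determine the cost of solving this problem \emph{globally} to additive accuracy $\epsilon$, up to logarithmic factors in the exponent. We give an algorithm with running time $2^{\widetilde O(k^{3/2}/\epsilon)}\poly(n,d)$. The running time becomes polynomial once $k\gtrsim\epsilon^{-2}\log n$, and for fixed $\epsilon$ it is quasi-polynomial uniformly in $k$. Under the Exponential Time Hypothesis (ETH), the exponent $k^{3/2}/\epsilon$ is optimal up to logarithmic factors from $k=1$ to $k\asymp\epsilon^{-2}$. For fixed $k$, including the max-sliced distance, the exponent is $\Theta(1/\epsilon)$ under Gap-ETH. We also show that the relative duality gap between the PRW and its convex relaxation, the subspace robust Wasserstein distance, is $O(\sqrt{\log n/k})$, and that this order is attained.
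\end{abstract}

\section{Introduction}

The Wasserstein distance is a standard tool for comparing probability distributions, but its estimation from samples deteriorates quickly with the dimension. Paty and Cuturi \cite{PC} and Niles-Weed and Rigollet \cite{NR} therefore proposed to compare two measures in the $k$-dimensional subspace where they differ most. The result is the projection robust Wasserstein distance (PRW). For $k=1$ it is the max-sliced distance \cite{Des}.

Let $\mu_n=\sum_{i=1}^n r_i\delta_{x_i}$ and $\nu_n=\sum_{j=1}^n c_j\delta_{y_j}$ be probability measures on $\br^d$, with $n\ge2$. Let $\Pi$ be their transportation polytope, let $C_{ij}=\|x_i-y_j\|^2$, and let $\M=\{U\in\br^{d\times k}\mid U^\top U=I\}$. We write
\[
V_\pi=\sum_{ij}\pi_{ij}(x_i-y_j)(x_i-y_j)^\top,\qquad F(\Omega)=\min_{\pi\in\Pi}\langle V_\pi,\Omega\rangle,\qquad f(U)=F(UU^\top).
\]
The PRW is given by
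\begin{equation}\label{PRW}
\PCal_k^2=\max_{U\in\M}f(U)=\max_{U\in\M}\min_{\pi\in\Pi}\sum_{ij}\pi_{ij}\|U^\top x_i-U^\top y_j\|^2 .
\end{equation}
Since \eqref{PRW} is nonconvex, Paty and Cuturi worked with the subspace robust Wasserstein distance (SRW). This is the case $t=k$ of the convex problem
\begin{equation}\label{SRW}
\SCal_t^2=\max\{F(\Omega)\mid 0\preceq\Omega\preceq I,\ \Tr\Omega\le t\}.
\end{equation}
One has $\PCal_k\le\SCal_k$, in general with a gap.

Lin et al.\ \cite{Lin} treated \eqref{PRW} directly by Riemannian gradient ascent. Huang, Ma and Lai \cite{HML} introduced a Riemannian block coordinate descent method (RBCD) that reaches an $\epsilon$-stationary point in $O(\epsilon^{-3}\log n)$ iterations, and Jiang and Liu \cite{JL} gave an augmented Lagrangian method. However, stationarity does not control the value $\PCal_k$, which is the quantity covered by the statistical theory. For $k=1$, Nietert et al.\ \cite{Nie} obtained a global guarantee by Lipschitz optimization, at a cost exponential in $d$. On the negative side, \cite{NR} contains a statistical query lower bound in the spiked transport model. Wang, Boedihardjo and Xie \cite{WBX} proved that exact computation of the kernel max-sliced distance is NP-hard. These results leave open what it costs to compute $\PCal_k$ to a given accuracy.

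\paragraph{Our contributions.} We answer this question for additive error $\epsilon\|C\|_\infty$ in \eqref{PRW}.
\begin{enumerate}
\item We give a global algorithm with running time $2^{E}\poly(n,d,1/\epsilon)$, where
\[
E=O\Big(\frac{k^{3/2}}{\epsilon}\min\big\{\sqrt k,\ \sqrt{\log n}\,\log(2k)\big\}\Big)\ \text{ always},\qquad E=0\ \text{ if }k\gtrsim\frac{\log n}{\epsilon^2}
\]
(Theorem \ref{thm:main}). For fixed $\epsilon$, the time is $n^{O(\log n)}\poly(d)$ for every $k$. For fixed $k$ and $\epsilon$, it can be reduced to $O(nd)$ (Theorem \ref{thm:linear}).
\item We prove that under Gap-ETH, time $2^{\Omega(k^{3/2}/\epsilon)}$ is necessary from $k=1$ to $k\asymp\epsilon^{-2}$. Under ETH the same holds with a polylogarithmic loss in the exponent (Theorem \ref{thm:lower}). Thus, for $n,d=\poly(1/\epsilon)$, the cost rises with $k$ from $2^{\Theta(1/\epsilon)}$ to $2^{\widetilde\Theta(1/\epsilon^4)}$, and then drops to a polynomial.
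\item We show that $O(\sqrt{k\log n})$ dimensions absorb the duality gap: $\SCal_{k-O(\sqrt{k\log n})}\le\PCal_k\le\SCal_k$ (Theorem \ref{thm:gap}). The resulting relative gap $O(\sqrt{\log n/k})$ is sharp (Proposition \ref{prop:sharp}).
\end{enumerate}

The closest earlier rounding results for relaxations like \eqref{SRW} use extreme points, and they add a number of dimensions polynomial in the number of constraints \cite{Tan,WBX}. Our rounding is suggested by a formula of Derezi\'nski et al.\ \cite{Der} for the expected projection onto a Gaussian sketch, and we analyze it with Gordon's theorem \cite{Gor}. Searching a leading eigenspace is a known device, used for example in \cite{ABS}. So is forcing a point of a cube to be a vertex by prescribing its norm, which our reduction does.

\paragraph{Organization.} Section \ref{sec:pre} collects background. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:ana} analyzes it. Section \ref{sec:low} proves the lower bound, and Section \ref{sec:con} concludes. The appendices treat the sharpness of the duality gap and the linear-time variant.

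\section{Preliminaries}\label{sec:pre}

\begin{definition}
For $\epsilon\in(0,1]$, a matrix $\hat U\in\M$ is an $\epsilon$-global solution of \eqref{PRW} if $f(\hat U)\ge\PCal_k^2-\epsilon\|C\|_\infty$.
\end{definition}

Set $\Sigma=V_{rc^\top}$ and $\Delta=\Tr\Sigma\le\|C\|_\infty$. We assume $\Delta>0$, since otherwise $\PCal_k=0$. Note that $F(\Omega)\le\langle\Sigma,\Omega\rangle\le\Delta$ whenever $\Omega\preceq I$. The following fact is what removes $d$ from the exponent.

\begin{lemma}\label{lem:dom}
Every $\pi\in\Pi$ satisfies $V_\pi\preceq2\Sigma$. Hence $F(\Omega-R)\ge F(\Omega)-2\langle\Sigma,R\rangle$ for all $R\succeq0$.
\end{lemma}
\begin{proof}
Fix $u\in\br^d$, and let $X=u^\top x$ and $Y=u^\top y$ with $(x,y)\sim\pi$. Then
\[
u^\top V_\pi u\le(\E X-\E Y)^2+2\operatorname{Var}X+2\operatorname{Var}Y\le2u^\top\Sigma u.\qedhere
\]
\end{proof}

\begin{proposition}[\cite{Gor}]\label{prop:gordon}
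Let $T$ be a nonempty closed subset of the unit sphere of $\br^d$, and let $w(T)=\E\max_{y\in T}g^\top y$ with $g\sim\mathcal N(0,I_d)$. Let $\Gamma\in\br^{d\times k}$ have independent standard Gaussian entries. If $\sqrt k-1-w(T)\ge t\ge0$, then
\[
\Pr[\Gamma^\top y=0\text{ for some }y\in T]\le e^{-t^2/2}.
\]
\end{proposition}
This form combines Gordon's inequality $\E\min_{y\in T}\|\Gamma^\top y\|\ge\sqrt k-1-w(T)$ with Gaussian concentration.

\begin{definition}
An instance of Gap-3SAT$(\beta,D)$ is a 3-CNF formula with $N$ clauses in which each variable occurs at most $D$ times. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\beta N$ clauses.
\end{definition}

Both of our hypotheses refer to bounded-error randomized algorithms. \emph{Gap-ETH} \cite{Din16,MR} states that Gap-3SAT$(\beta,D)$ needs time $2^{\Omega(N)}$ for some constants $\beta,D$. Bounding the number of occurrences is no restriction, by the linear-size reduction of \cite{PY}. \emph{ETH} \cite{IPZ} states that 3SAT needs time $2^{\Omega(N)}$. By the quasi-linear PCP theorem \cite{Din07}, ETH implies that Gap-3SAT$(\beta,D)$ needs time $2^{N/(\log N)^{O(1)}}$ for some $\beta,D$.

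For upper bounds we count arithmetic operations, as in \cite{HML}, and treat matrix factorizations and Gaussian sampling as exact.

\section{A Cut, Trim and Round Algorithm for Computing the PRW}\label{sec:alg}

In this section, we present the algorithm. Its parameters are
\begin{equation}\label{param}
\ell=2+\sqrt{2\log(10n^2)},\qquad s=\min\{k,2\ell\sqrt k\},\qquad\eta=\frac\epsilon6,\qquad m=\min\{d,\lfloor s/\eta\rfloor\}.
\end{equation}
We will see that Algorithm \ref{alg:round} converts a matrix $0\preceq\Omega\prec I$ of trace at most $k-s$ into a point of $\M$ with no loss in the objective. It therefore suffices to remove trace $s$ from a solution of \eqref{SRW}. By Lemma \ref{lem:dom}, this is cheap outside the $m$ leading eigendirections of $\Sigma$. Inside these directions, we add one linear constraint that forces $\Omega$ to be close to rank $k$. Guessing this constraint takes about $mk\le ks/\eta$ bits, up to a logarithmic factor.

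\begin{algorithm}[ht]
\caption{$Round(\Omega)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $0\preceq\Omega\prec I$.
\STATE Set $\Lambda=\Omega(I-\Omega)^{-1}$ and draw a standard Gaussian matrix $\Gamma\in\br^{d\times k}$.
\STATE \textbf{Output:} any $U\in\M$ whose column space contains that of $\Lambda^{1/2}\Gamma$.
\end{algorithmic}
\end{algorithm}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_i$. Let $H\in\br^{m\times d}$ have rows $\sqrt{\lambda_i}\,v_i^\top$. Since $\lambda_i\le\Delta/i$,
\begin{equation}\label{tail}
\Sigma\preceq H^\top H+\frac{\eta\Delta}{s}I .
\end{equation}
If $m\le k$, let $\KCal=\{I_m\}$. Otherwise let
\begin{equation}\label{list}
\KCal=\Big\{K\in\mathbb Z^{m\times k}\ \Big|\ \sum_{i,j}iK_{ij}^2\le mk^2/\eta\Big\}.
\end{equation}
For $K\in\KCal$, let $Q_K$ be the orthogonal projection onto the column space of $K$, so that $\rank Q_K\le k$. The relaxation with the cut $K$ is the convex problem
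\begin{equation}\label{cut}
\max\ F(\Omega)\quad\text{s.t.}\quad0\preceq\Omega\preceq I,\quad\Tr\Omega\le k,\quad\Tr\big((I-Q_K)H\Omega H^\top\big)\le\eta\Delta .
\end{equation}
The complete method is Algorithm \ref{alg:CTR}.

\begin{algorithm}[ht]
\caption{Cut, Trim and Round (CTR)}\label{alg:CTR}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{(x_i,r_i)\}_{i\in[n]}$, $\{(y_j,c_j)\}_{j\in[n]}$, $k$ and $\epsilon$. Set the parameters as in \eqref{param}.
\STATE For each $K\in\KCal$, find a feasible point of \eqref{cut} whose value is within $\eta\Delta$ of the optimum.
\STATE Let $\hat\Omega$ be the best of these points, and let $Q$ be the corresponding $Q_K$.
\STATE Let $P$ be the orthogonal projection onto the column space of $\hat\Omega^{1/2}H^\top Q$.
\STATE Set $R=\hat\Omega^{1/2}(I-P)\hat\Omega^{1/2}$, $\ \vartheta=s/\max\{s,\Tr R\}$ and $\Omega'=(1-\eta)(\hat\Omega-\vartheta R)$.
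\STATE \textbf{Output:} $\hat U=Round(\Omega')$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:ana}

In this section, we prove that CTR finds an $\epsilon$-global solution, and we bound its cost. We begin with the rounding step.

\begin{lemma}[Lossless rounding]\label{lem:round}
Let $0\preceq\Omega\prec I$, and suppose that $\rank\Omega\le k$ or $\Tr\Omega\le k-s$. With probability at least $0.9$, the matrix $U=Round(\Omega)$ satisfies $\|U^\top z\|^2\ge z^\top\Omega z$ for all $z=x_i-y_j$. In this event $f(U)\ge F(\Omega)$.
\end{lemma}
\begin{proof}
Let $P_\Gamma$ be the orthogonal projection onto the column space of $\Lambda^{1/2}\Gamma$, so that $UU^\top\succeq P_\Gamma$. If $\rank\Omega\le k$, this space is almost surely the range of $\Omega$, and then $P_\Gamma\succeq\Omega$. In the remaining case $\Omega\ne0$, so $s=2\ell\sqrt k<k$ and $\sqrt{\Tr\Omega}\le\sqrt k-\ell$.

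Fix $z$, and put $v=(I-P_\Gamma)z$ and $\bar v=(I-\Omega)z=(I+\Lambda)^{-1}z$. Since $\|v\|^2=v^\top z=z^\top(I-P_\Gamma)z$, expanding gives
\[
(v-\bar v)^\top(I+\Lambda)(v-\bar v)=v^\top\Lambda v+z^\top P_\Gamma z-z^\top\Omega z .
\]
Suppose that $z^\top P_\Gamma z<z^\top\Omega z$. Then $y=\Lambda^{1/2}v$ and $b=(I+\Lambda)^{1/2}(v-\bar v)$ satisfy
\[
\|b\|<\|y\|,\qquad y=\Lambda^{1/2}\bar v+\Omega^{1/2}b,\qquad\Gamma^\top y=0 .
\]
Choose a unit vector $e$ whose span contains $\Lambda^{1/2}\bar v$. It follows that $y/\|y\|$ lies in the kernel of $\Gamma^\top$ and in the set
\[
T=\big\{u=\alpha e+(I-ee^\top)\Omega^{1/2}b'\ \big|\ |\alpha|\le1,\ \|b'\|\le1,\ \|u\|=1\big\}.
\]
This set does not depend on $\Gamma$, and
\[
w(T)\le\E|g^\top e|+\E\|\Omega^{1/2}(I-ee^\top)g\|\le1+\sqrt{\Tr\Omega}.
\]
Hence $\sqrt k-1-w(T)\ge\ell-2$. By Proposition \ref{prop:gordon}, the failure probability for $z$ is at most $1/(10n^2)$. A union bound completes the proof.
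\end{proof}

The lemma immediately bounds the duality gap.

\begin{theorem}\label{thm:gap}
For all $\mu_n,\nu_n$ and $k$, we have $(1-s/k)\,\SCal_k^2\le\SCal_{k-s}^2\le\PCal_k^2\le\SCal_k^2$.
\end{theorem}
\begin{proof}
The first inequality holds because $F$ is positively homogeneous. For the second, apply Lemma \ref{lem:round} to $t\Omega$, where $\Omega$ is optimal for $\SCal_{k-s}^2$, and let $t\uparrow1$. The third holds because $UU^\top$ is feasible for \eqref{SRW} with $t=k$.
\end{proof}

The next two lemmas show that the cuts cover $\M$ and that there are few of them.

\begin{lemma}[Covering]\label{lem:cover}
For every $U\in\M$, there is $K\in\KCal$ such that $UU^\top$ is feasible for \eqref{cut}.
\end{lemma}
\begin{proof}
If $m\le k$, the cut is vacuous. Otherwise let $h^2=\eta\Delta/(mk)$, and obtain $K$ by rounding the entries of $HU/h$ towards zero. Then
\[
\sum_{i,j}iK_{ij}^2\le h^{-2}\sum_ii\lambda_i\|U^\top v_i\|^2\le h^{-2}\Delta k=mk^2/\eta,
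\]
so $K\in\KCal$. Moreover, $\|(I-Q_K)HU\|_F^2=\|(I-Q_K)(HU-hK)\|_F^2\le mkh^2=\eta\Delta$.
\end{proof}

\begin{lemma}[Number of cuts]\label{lem:count}
We have $\log|\KCal|\le(3ks/\epsilon)\log(200k/s)$.
\end{lemma}
\begin{proof}
Assume $m>k$, and let $t=\eta/k$. For $i\le m$ we have $ti\le1$, and so
\[
\sum_{q\in\mathbb Z}e^{-tiq^2}\le1+\sqrt{\pi/(ti)}\le3/\sqrt{ti}.
\]
Each $K\in\KCal$ satisfies $1\le\exp(mk-t\sum_{i,j}iK_{ij}^2)$. Summing over all integer matrices and using $m!\ge(m/e)^m$ gives
\[
|\KCal|\le e^{mk}\prod_{i=1}^m\Big(\frac9{ti}\Big)^{k/2}\le\Big(\frac{9e^3}{tm}\Big)^{mk/2}\le\Big(\frac{200k}{\eta m}\Big)^{mk/2}.
\]
The last expression increases with $m$ for $m\le s/\eta$, and substituting $m=s/\eta$ gives the claim.
\end{proof}

We now show that trimming makes Lemma \ref{lem:round} applicable at a small cost.

\begin{lemma}[Trimming]\label{lem:trim}
The matrix $\Omega'$ in Algorithm \ref{alg:CTR} satisfies the assumptions of Lemma \ref{lem:round}, and $F(\Omega')\ge F(\hat\Omega)-5\eta\Delta$.
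\end{lemma}
\begin{proof}
Since $0\preceq R\preceq\hat\Omega$, we have $0\preceq\Omega'\prec I$. If $\vartheta=1$, then $\Omega'=(1-\eta)\hat\Omega^{1/2}P\hat\Omega^{1/2}$ has rank at most $k$. If $\vartheta<1$, then $\Tr(\vartheta R)=s$ and so $\Tr\Omega'\le k-s$.

By the definition of $P$, we have $QH\hat\Omega^{1/2}(I-P)=0$. The cut therefore gives
\[
\Tr(HRH^\top)=\|(I-Q)H\hat\Omega^{1/2}(I-P)\|_F^2\le\|(I-Q)H\hat\Omega^{1/2}\|_F^2\le\eta\Delta .
\]
Together with \eqref{tail} and $\Tr(\vartheta R)\le s$, this yields $\langle\Sigma,\vartheta R\rangle\le2\eta\Delta$. By Lemma \ref{lem:dom}, $F(\hat\Omega-\vartheta R)\ge F(\hat\Omega)-4\eta\Delta$. The factor $1-\eta$ costs at most a further $\eta\Delta$.
\end{proof}

We can now state the guarantee for CTR.

\begin{theorem}\label{thm:main}
With probability at least $0.9$, Algorithm \ref{alg:CTR} returns $\hat U\in\M$ with $f(\hat U)\ge\PCal_k^2-\epsilon\Delta$. In particular, $\hat U$ is an $\epsilon$-global solution. The algorithm uses $|\KCal|\poly(n,d,1/\epsilon)$ arithmetic operations, where
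\begin{enumerate}
\item[(i)] $\log|\KCal|\le16k^2/\epsilon$ and $\log|\KCal|=O\big(k^{3/2}\epsilon^{-1}\sqrt{\log n}\,\log(2k)\big)$;
\item[(ii)] $|\KCal|=1$ if $k\ge144\ell^2/\epsilon^2$;
\item[(iii)] $\log|\KCal|=O\big(\epsilon^{-4}\log(2/\epsilon)\log^2n\big)$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:cover} gives $\PCal_k^2\le F(\hat\Omega)+\eta\Delta$. Lemmas \ref{lem:round} and \ref{lem:trim} give $f(\hat U)\ge F(\hat\Omega)-5\eta\Delta$ with probability at least $0.9$. Since $6\eta=\epsilon$, the first assertion follows.

The function $F$ is concave and $2\Delta$-Lipschitz, and one transport problem yields its value and a supergradient. The feasible set of \eqref{cut} contains $\{\Omega\mid0\preceq\Omega\preceq(\eta/d)I\}$. So the ellipsoid method \cite{GLS} solves each problem \eqref{cut} to the required accuracy in polynomial time. The set \eqref{list} can be listed entry by entry with polynomial delay, because every admissible partial matrix can be completed by zeros.

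Part (i) follows from Lemma \ref{lem:count}, since $s\log(200k/s)$ increases with $s$ on $(0,k]$ and $\sqrt k\le s\le2\ell\sqrt k$. In (ii) we have $m\le12\ell\sqrt k/\epsilon\le k$. For (iii) we may assume $k<144\ell^2/\epsilon^2$. Then $ks=O(\ell^4/\epsilon^3)$ and $k/s\le6/\epsilon$, and Lemma \ref{lem:count} applies.
\end{proof}

For small $k$, the exponential term can be separated from the size of the data. The proof is in Appendix \ref{app:linear}.

\begin{theorem}\label{thm:linear}
An $\epsilon$-global solution can be computed with probability at least $0.8$ in $nd\poly(k/\epsilon)+2^{O(k^2/\epsilon)}$ arithmetic operations.
\end{theorem}

\begin{remark}
The output of CTR comes with a certificate, because $f(\hat U)\le\PCal_k^2\le F(\hat\Omega)+\eta\Delta$ always holds and both ends are computable. For fixed $k$ and $\epsilon$, the bound $O(nd)$ in Theorem \ref{thm:linear} is of lower order than the cost $O(n^2dk)$ of one RBCD iteration \cite{HML}. The price is an exponential dependence on $1/\epsilon$, which the next section shows to be unavoidable.
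\end{remark}

\section{A Matching Lower Bound}\label{sec:low}

In this section, we encode an instance of Gap-3SAT$(\beta,D)$ with $N\ge k^2$ clauses in \eqref{PRW}, with a gap of order $k^{3/2}/N$. The assignment is stored in the signs of a $k\times m$ block of $UU^\top$, where now
\[
m=5D\lceil N/k\rceil\ge k,\qquad d=m+2k,\qquad\omega=\sqrt k/m .
\]
Constants hidden in $O(\cdot)$ depend only on $D$.

\subsection{Arranging the formula in a table}

Encode true and false as $1$ and $-1$. A clause with literals $l_1,l_2,l_3$ holds if and only if $l_1+l_2+l_3+w_1+w_2=1$ for some $w_1,w_2\in\{\pm1\}$. Adding two new variables for each clause gives $N$ equations of the form
\begin{equation}\label{eqn}
\sigma_1v_1+\dots+\sigma_5v_5=1,\qquad\sigma_t\in\{\pm1\}.
\end{equation}
Distribute the equations among $k$ rows, with at most $\lceil N/k\rceil$ in each. A variable shares a row with fewer than $m$ other variables. So greedy coloring gives each variable $v$ a column $i(v)\in[m]$, with different columns for variables that share a row. We say that the cell $(j,i(v))$ \emph{holds} $v$ if $v$ occurs in row $j$. Each cell holds at most one variable. For each $v$, fix a \emph{home row} $j(v)$ in which it occurs. Finally, draw $S\in\{\pm1\}^{k\times m}$ uniformly at random.

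Let $e_1,\dots,e_k$ be the first $k$ basis vectors of $\br^d$, and $e_1',\dots,e_m'$ the next $m$. For $U\in\M$, let $A\in\br^{k\times k}$ and $B\in\br^{m\times k}$ be the corresponding blocks of rows, and define
\[
\Omega=UU^\top,\quad G=AA^\top,\quad Z=\sqrt m\,AB^\top,\quad\tau=\frac{\Tr G}k\in[0,1],\quad\rho_i=\frac mk\|U^\top e_i'\|^2 .
\]

Suppose that the formula is satisfiable. Let $X\in\{\pm1\}^{k\times m}$ record a solution of the equations, with $1$ in the empty cells, and let $Y=S\circ X$ be the entrywise product. There is an absolute constant $L$ such that $\|Y\|_{\rm op}\le L\sqrt m$ with probability at least $0.99$ \cite[Theorem 4.4.5]{Ver}. Put $\theta=(1+L^2)^{-1/2}$. In this event, $A=\theta I$ and $B=\theta Y^\top/\sqrt m$ satisfy $A^\top A+B^\top B\preceq I$. Taking $(I-A^\top A-B^\top B)^{1/2}$ as the last $k$ rows gives a point $U^*\in\M$, which we call \emph{planted}. At $U^*$,
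\begin{equation}\label{planted}
G=\theta^2I,\qquad Z=\theta^2\,S\circ X,\qquad\tau=\rho_i=\theta^2 .
\end{equation}

\subsection{Transport tests}

A \emph{test} is a pair of finitely supported probability measures on $\br^d$, together with a \emph{default plan} $\pi^\circ$ between them. Its \emph{defect} at $U$ is $\langle V_{\pi^\circ},\Omega\rangle-\min_\pi\langle V_\pi,\Omega\rangle\ge0$.

Given probability measures $\alpha$ and $\alpha'$, the \emph{sign test} $(\alpha,\alpha')$ consists of the measures $\frac12(\alpha+\delta_0)$ and $\frac12(\alpha'+\delta_0)$. Its default plan sends $\alpha$ to $0$ and $0$ to $\alpha'$. Thus $V_{\pi^\circ}=\frac12(\E aa^\top+\E bb^\top)$, where $a\sim\alpha$ and $b\sim\alpha'$.

\begin{lemma}\label{lem:sign}
The defect of the sign test is at least $\E(a^\top\Omega b)_+$ under any coupling of $\alpha$ and $\alpha'$. It is zero if $a^\top\Omega b\le0$ for all $a\in\operatorname{supp}\alpha$ and $b\in\operatorname{supp}\alpha'$.
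\end{lemma}
\begin{proof}
Any plan $\pi$ has cost $\langle V_{\pi^\circ},\Omega\rangle-2\E_\pi x^\top\Omega y$, which proves the second claim. For the first, draw $(a,b)$ from the coupling. If $a^\top\Omega b>0$, use the pairs $(a,b)$ and $(0,0)$ with weight $\frac12$ each. Otherwise use $(a,0)$ and $(0,b)$.
\end{proof}

Let $\HCal$ be a list of $O(k^2)$ vectors in $\{\pm1\}^k$ such that a uniform $h\in\HCal$ has unbiased, $4$-wise independent coordinates. Such a list can be built in polynomial time \cite{ABI}. Put
\[
a_j=\sqrt{k/m}\;e_j,\qquad\bar e_j=e_j/\sqrt m,\qquad b_h=\sum_jh_j\bar e_j .
\]
These vectors have norm at most $1$, and $a_j^\top\Omega e_i'=\omega Z_{ji}$ and $a_j^\top\Omega\bar e_{j'}=\omega G_{jj'}$.

We use six families of tests, each of total weight $1$. Each of the first four is described by a random pair $(a,b)$ in the table below. For each value of $a$, the family contains a sign test of weight $\Pr[a]$. In it, $\alpha=\delta_a$, and $\alpha'$ is the conditional law of $\pm b$ with an independent uniform sign. By Lemma \ref{lem:sign}, the weighted defect of the family is at least $\frac12\E|a^\top\Omega b|$.
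\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
Family&$a$&$b$&$a^\top\Omega b/\omega$\\\hline
T1&$a_j$&$b_h-h_j\bar e_j$&$\sum_{j'\ne j}G_{jj'}h_{j'}$\\
T2&$a_j-a_{j'}$&$\bar e_j+\bar e_{j'}$&$G_{jj}-G_{j'j'}$\\
T3&$a_j$&$\sum_t\sigma_tS_{ji_t}e'_{i_t}-\bar e_j$&$\sum_t\sigma_tS_{ji_t}Z_{ji_t}-G_{jj}$\\
T4&$S_{ji}a_j-S_{j'i}a_{j'}$&$e_i'$&$S_{ji}Z_{ji}-S_{j'i}Z_{j'i}$\\\hline
\end{tabular}
\end{center}
In T1 and T2, the indices $j,j'\in[k]$ and $h\in\HCal$ are uniform and independent. In T3 and T4, an equation \eqref{eqn} is chosen uniformly, $j$ is its row, and $i_t=i(v_t)$. In T4 we also choose $t\in[5]$ uniformly and set $i=i_t$ and $j'=j(v_t)$.

The last two families contain one test of weight $1/|\HCal|$ for each $h\in\HCal$.
\begin{itemize}
\item[T5.] The sign test in which $\alpha$ is uniform on $\{h_ja_j\}_{j\in[k]}$ and $\alpha'$ is uniform on $\{\pm e_i'-b_h\}_{i\in[m]}$.
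\item[T6.] The measures $\frac12\delta_0+\frac1{2m}\sum_i\delta_{e_i'+b_h}$ and $\frac12\delta_{b_h}+\frac1{2m}\sum_i\delta_{e_i'}$. The default plan sends $0$ to $b_h$ and $e_i'+b_h$ to $e_i'$.
\end{itemize}
Let $\DCal(U)$ be the weighted sum of all defects, and let $V$ be the weighted sum of all the matrices $V_{\pi^\circ}$.

\begin{lemma}\label{lem:size}
There are $O(k^2)$ tests, all their atoms have norm at most $6$, and $V\preceq\gamma I$ for some $\gamma=O(1/m)$.
\end{lemma}
\begin{proof}
The count is immediate. In T1--T5, each vector $a$ or $b$ is a signed sum of at most six vectors of the form $a_j$, $\bar e_j$, $e_i'$ or $b_h$. Each row index occurs with probability $O(1/k)$, and each column index with probability $O(1/m)$. For T3 and T4, this holds because a row contains at most $2N/k$ equations, a column holds at most $k$ variables, and a variable occurs at most $D$ times. Also $\E b_hb_h^\top\preceq I/m$. So each summand has second moment matrix at most $O(1/m)I$. The same follows for the sums, since $(\sum_{t\le6}w_t)(\sum_{t\le6}w_t)^\top\preceq6\sum_tw_tw_t^\top$. In T6, the atoms have norm at most $2$ and $V_{\pi^\circ}=b_hb_h^\top$.
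\end{proof}

\begin{lemma}[Completeness]\label{lem:comp}
A planted point satisfies $\DCal(U^*)=0$.
\end{lemma}
\begin{proof}
By \eqref{planted}, the last column of the table vanishes. In T5, every pair has $a^\top\Omega b=\omega\theta^2(\pm1-1)\le0$. So Lemma \ref{lem:sign} settles T1--T5.

In T6, both $U^{*\top}e_i'$ and $U^{*\top}b_h$ lie in $\frac\theta{\sqrt m}\{\pm1\}^k$. In units of $\theta/\sqrt m$, the projected atoms of the first measure have even coordinates, and those of the second have odd coordinates. Every pair thus costs at least $\theta^2k/m$, which is the cost of the default plan.
\end{proof}

The next lemma is the main step. T5 bounds most entries of $Z$ from above. T1, T2 and T6 bound their mean square from below, and here the rank constraint is used. The two bounds meet, so most entries are close to $\pm\tau$.

\begin{lemma}[Soundness]\label{lem:sound}
There is $\zeta\in(0,1)$, depending only on $\beta$ and $D$, with the following property. If some $U\in\M$ has $\tau\ge\theta^2/2$ and $\DCal(U)\le\zeta\omega$, then some assignment violates fewer than $\beta N$ clauses.
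\end{lemma}
\begin{proof}
Write $\delta=\sqrt\zeta$, and assume $\delta\le\theta^2/40$. Each expression in the last column of the table has mean absolute value at most $2\zeta$.

\emph{Step 1: $G$ is close to $\tau I$.} Fix $j$, and let $W=\sum_{j'\ne j}G_{jj'}h_{j'}$. By $4$-wise independence, $\E W^4\le3(\E W^2)^2$, so H\"older's inequality gives $(\E W^2)^{1/2}\le\sqrt3\,\E|W|$. Since $\E W^2=\sum_{j'\ne j}G_{jj'}^2\le1$, T1 yields $\E_j\sum_{j'\ne j}G_{jj'}^2=O(\zeta)$. T2 yields $\E_j|G_{jj}-\tau|\le2\zeta$. Because $A$ is square, $A^\top A$ and $G$ have the same eigenvalues. Therefore
\begin{equation}\label{s1}
\|A^\top A-\tau I\|_F=\|G-\tau I\|_F=O(\delta\sqrt k).
\end{equation}

\emph{Step 2: most $\rho_i$ are large.} In T6, for any $i$, we may instead send mass $\frac1{2m}$ from $0$ to $e_i'$ and from $e_i'+b_h$ to $b_h$. So the defect is at least $\E_i(b_h^\top\Omega b_h-\frac km\rho_i)_+$. We have $\E_hb_h^\top\Omega b_h=\frac km\tau$ and $\frac km\ge\omega$. Jensen's inequality then gives
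\begin{equation}\label{s2}
\E_i(\tau-\rho_i)_+\le\zeta .
\end{equation}

\emph{Step 3: most entries of $Z$ are bounded.} In T5 we have $a^\top\Omega b=\omega(\pm h_jZ_{ji}-h_j(Gh)_j)$, and $\E_hh_j(Gh)_j=G_{jj}$. Let $q$ be any coupling of the uniform laws on $[k]$ and $[m]$, and choose the sign independently. Lemma \ref{lem:sign} and Jensen's inequality give $\E_q(|Z_{ji}|-G_{jj})_+\le2\zeta$. Hence $\E_q(|Z_{ji}|-\tau)_+\le4\zeta$ for every $q$.

By linear programming duality, there are $p\in\br^k$ and $p'\in\br^m$ with
\[
p_j+p_i'\ge(|Z_{ji}|-\tau)_+\quad\text{for all }j,i,\qquad\E_jp_j+\E_ip_i'\le4\zeta .
\]
Shift them so that $\min_jp_j=0$. Then both are nonnegative. Let
\[
\mathcal J=\{j\mid p_j\le\delta\},\qquad\mathcal I=\{i\mid p_i'\le\delta,\ \rho_i\ge\tau-\delta\}.
\]
By Markov's inequality and \eqref{s2}, these sets omit an $O(\delta)$ fraction of the rows and columns. On $\mathcal J\times\mathcal I$ we have $|Z_{ji}|\le\tau+2\delta\le1.1\tau$.

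\emph{Step 4: most entries of $Z$ are close to $\pm\tau$.} Let $A_{\mathcal J}$ and $B_{\mathcal I}$ be the corresponding row submatrices, and put $\Psi=B_{\mathcal I}^\top B_{\mathcal I}$. Then $0\preceq\Psi\preceq I_k$ and $\Tr\Psi=\frac km\sum_{i\in\mathcal I}\rho_i\ge k(\tau-O(\delta))$. The rows of $A$ have norm at most $1$, so \eqref{s1} gives
\begin{align*}
\frac1m\sum_{\mathcal J\times\mathcal I}Z_{ji}^2=\langle A_{\mathcal J}^\top A_{\mathcal J},\Psi\rangle
&\ge\tau\Tr\Psi-\sqrt k\,\|A^\top A-\tau I\|_F-(k-|\mathcal J|)\\
&\ge k(\tau^2-O(\delta)).
\end{align*}
Thus the nonnegative numbers $(\tau+2\delta)^2-Z_{ji}^2\mathbf 1_{\mathcal J\times\mathcal I}(j,i)$ have mean $O(\delta)$. Call a cell \emph{bad} if $|Z_{ji}|\notin[0.9\tau,1.1\tau]$. At a bad cell this number is at least $0.19\tau^2$. So there are $O(\delta mk)=O(\delta N)$ bad cells.

\emph{Step 5: decoding.} Give each variable $v$ the sign of $S\circ Z$ at its home cell $(j(v),i(v))$, breaking ties arbitrarily. Discard an equation, lying in row $j$, in any of the following cases:
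\begin{itemize}
\item $|G_{jj}-\tau|>0.1\tau$;
\item one of its variables is held by some bad cell;
\item its expression in T3, or one of its five expressions in T4, has absolute value at least $\tau$.
\end{itemize}
By Markov's inequality and Step 4, only $O(\delta N)$ equations are discarded. In a remaining equation, T4 shows that $S_{ji_t}Z_{ji_t}$ has the sign assigned to $v_t$, so it is within $0.1\tau$ of $\tau v_t$. Then T3 gives $|\sum_t\sigma_tv_t-1|<1.6$. The left side is an even integer, so the equation holds. It remains to choose $\zeta$ so that fewer than $\beta N$ equations are discarded.
\end{proof}

\subsection{Assembling the instance}

We now merge all tests into a single pair of measures.

\begin{proposition}\label{prop:red}
There is a constant $\kappa_0>0$, depending only on $\beta$ and $D$, and a randomized polynomial-time reduction with the following property. Given an instance of Gap-3SAT$(\beta,D)$ and an integer $1\le k\le\sqrt N$, it outputs rational measures $\mu_n,\nu_n$ and a threshold $T$ such that:
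\begin{enumerate}
\item[(i)] if the formula is satisfiable, then $\PCal_k^2\ge T+\kappa_0k^{3/2}N^{-1}\|C\|_\infty$ with probability at least $0.99$;
\item[(ii)] if every assignment violates at least $\beta N$ clauses, then $\PCal_k^2\le T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M=\gamma I-V+(\zeta\omega/k)\sum_je_je_j^\top\succeq0$. Add one more test of weight $1$, consisting of $\delta_0$ and the uniform measure on the columns of $\sqrt d\,M^{1/2}$. Its only plan has cost
\[
\langle M,\Omega\rangle=\gamma k-\langle V,\Omega\rangle+\zeta\omega\tau .
\]
Since $d\le3m$ and $M\preceq O(1/m)I$, all atoms of all tests have norm at most some $r_0=O(1)$.

There are $O(k^2)$ tests. So we can label them by distinct integer vectors $e_j+2e_{j'}+4te_1$, with integers $0\le t=O(1)$. Translate both measures of each test by $4r_0/\theta$ times its label. Let $\mu_n$ and $\nu_n$ be the weighted sums of the translated first and second measures, divided by the total weight $7$. Split atoms if needed to make their numbers equal. Then $n=\poly(N)$ and $\|C\|_\infty=O(1)$. Transporting optimally within each test shows that
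\begin{equation}\label{assembly}
7f(U)\le\gamma k+\zeta\omega\tau-\DCal(U)\qquad\text{for all }U\in\M .
\end{equation}

Equality holds at a planted point. Indeed, since $A=\theta I$, projected atoms of different tests are at distance at least $2r_0$, while projected atoms of the same test are at distance at most $2r_0$. Under any plan, each test exports as much mass as it imports. So this mass can be rematched within the test without increasing the cost.

Put $T=(\gamma k+\zeta\omega\theta^2/2)/7$. In case (i), Lemma \ref{lem:comp} gives $f(U^*)=T+\zeta\omega\theta^2/14$, where $\omega\ge k^{3/2}/(10DN)$. Conversely, if $f(U)>T$ for some $U$, then \eqref{assembly} gives $\tau>\theta^2/2$ and $\DCal(U)\le\zeta\omega$. Lemma \ref{lem:sound} rules this out in case (ii).

Finally, moving the atoms by $\xi\le1$ changes $f$ by $O(\xi)$, uniformly on $\M$. So the atoms and $T$ can be made rational with $O(\log N)$ bits per coordinate, while keeping half of the gap.
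\end{proof}

\begin{theorem}\label{thm:lower}
Assume Gap-ETH. There is $\kappa>0$ such that the following holds. Let $k=k(\epsilon)$ be either a constant or $\lceil\kappa\epsilon^{-a}\rceil$ for a fixed rational $a\in(0,2]$. Then no bounded-error randomized algorithm computes an $\epsilon$-global solution, or $\PCal_k^2$ within $\epsilon\|C\|_\infty$, for all small $\epsilon$ in time
\[
2^{\kappa k^{3/2}/\epsilon}\cdot\poly(\text{input length}).
\]
This holds even when $n,d\le\poly(1/\epsilon)$. Under ETH, it holds with the exponent divided by $(\log(1/\epsilon))^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\epsilon$ range over powers of $1/2$, and put $E=k^{3/2}/\epsilon$. Halving $\epsilon$ multiplies $E$ by a factor between $2$ and $16$. Given a formula with $N$ large, we can therefore choose $\epsilon$ with $3N/\kappa_0\le E\le48N/\kappa_0$. If $\kappa$ is small enough, then
\[
k^2=E\epsilon\sqrt k\le E\sqrt{2\kappa}\le N .
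\]
So Proposition \ref{prop:red} applies, and its gap is at least $3\epsilon\|C\|_\infty$. Since $f(\hat U)$ is the value of a linear program, either kind of algorithm would decide Gap-3SAT$(\beta,D)$ in time $2^{48\kappa N/\kappa_0}\poly(N)$. For small $\kappa$ this contradicts Gap-ETH. Finally, $N$ is polynomially related to $1/\epsilon$, which gives the last two assertions.
\end{proof}

\begin{remark}
For fixed $k$, Theorems \ref{thm:main} and \ref{thm:lower} determine the exponent $\Theta(1/\epsilon)$ up to a constant. For growing $k$, the two exponents differ by a factor $O(\log^{3/2}(1/\epsilon))$ on the hard instances. By Theorem \ref{thm:main}(ii), for $n\le\poly(1/\epsilon)$ the range $k\lesssim\epsilon^{-2}$ cannot be enlarged by more than a logarithmic factor.
\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that under ETH, solving the PRW problem globally costs $2^{\widetilde\Theta(k^{3/2}/\epsilon)}$ times a polynomial when $k\lesssim\epsilon^{-2}$. When $k\gtrsim\epsilon^{-2}\log n$, the problem is solvable in polynomial time by rounding the SRW relaxation. The ambient dimension enters only polynomially. The algorithm is meant to establish these bounds, and we have not tested it numerically. The logarithmic factors in the exponent remain open. In particular, we do not know whether the bound $n^{O(\log n)}\poly(d)$, for fixed $\epsilon$ and unrestricted $k$, can be made polynomial.

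\begin{thebibliography}{99}\small
\bibitem{ABI} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 1986.
\bibitem{ABS} S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. \emph{J. ACM}, 62, 2015.
\bibitem{Der} M. Derezi\'nski, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. \emph{NeurIPS}, 2020. arXiv:2006.10653.
\bibitem{Des} I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. \emph{CVPR}, 2019.
\bibitem{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54, 2007.
\bibitem{Din16} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\br^n$. \emph{Lecture Notes in Math.} 1317, 1988.
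\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HML} M. Huang, S. Ma and L. Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. \emph{ICML}, 2021. arXiv:2012.05199.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{JL} B. Jiang and Y.-F. Liu. A Riemannian exponential augmented Lagrangian method for computing the projection robust Wasserstein distance. arXiv:2211.13386.
\bibitem{Lib} E. Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.
\bibitem{Lin} T. Lin, C. Fan, N. Ho, M. Cuturi and M. I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. \emph{NeurIPS}, 2020. arXiv:2006.07458.
\bibitem{MR} P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. \emph{ICALP}, 2017.
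\bibitem{Nie} S. Nietert, R. Sadhu, Z. Goldfeld and K. Kato. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. \emph{NeurIPS}, 2022. arXiv:2210.09160.
\bibitem{NR} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.}, 43, 1991.
\bibitem{PC} F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. \emph{ICML}, 2019. arXiv:1901.08949.
\bibitem{Tan} U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. \emph{NeurIPS}, 2019. arXiv:1902.11281.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WBX} J. Wang, M. Boedihardjo and Y. Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. \emph{ICML}, 2025. arXiv:2405.15441.
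\end{thebibliography}

\appendix
\section{On the Sharpness of the Duality Gap}

Since $\SCal_k^2\le\|C\|_\infty$, the following result shows that the order of $s$ in Theorem \ref{thm:gap} cannot be reduced. The proof uses standard inequalities, which can be found in \cite{Ver}.

\begin{proposition}\label{prop:sharp}
There is $\kappa>0$ such that, for all large $k$ and all $k^4\le n\le e^{\kappa k}$, some uniform measures $\mu_n,\nu_n$ satisfy $\SCal_k^2-\PCal_k^2\ge\kappa\sqrt{\log n/k}\,\|C\|_\infty>0$.
\end{proposition}
\begin{proof}
Let $d=qk$, where the integer constant $q$ is chosen below, and put $\xi=\sqrt{\log n/k}$. Draw all atoms independently and uniformly from the unit sphere. With probability at least $0.9$, all $x_i^\top y_j$ are at most $3\sqrt{\log n/d}$. In this event,
\[
\SCal_k^2\ge F(I/q)\ge\tfrac2q\big(1-3\xi/\sqrt q\big).
\]

Fix an orthogonal projection $P$ of rank $k$. For $j\ne j'$, the inequalities $\|y_j-y_{j'}\|\ge1$ and $\|P(y_j-y_{j'})\|^2\ge\|y_j-y_{j'}\|^2/(2q)$ fail with probability $e^{-\Omega(k)}$, uniformly in $q$. So if $\kappa$ is small, the points $Py_j$ are $(2q)^{-1/2}$-separated with probability at least $1/2$.

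Match $x_1,x_2,\dots$ in turn to the unused $y_j$ that maximizes $x_i^\top Py_j$. Since $x_i$ is independent of the unused set, this maximum has nonnegative conditional mean. If the points are separated and $i\le n/2$, Sudakov's inequality bounds the conditional mean below by an absolute constant times $\sqrt{\log n/(qd)}=\xi/q$. As $\E\|Px_i\|^2=\E\|Py_j\|^2=1/q$, we obtain
\[
\E F(P)\le\tfrac2q(1-b\xi)
\]
for a constant $b>0$ that does not depend on $q$. Fix $q$ with $3/\sqrt q\le b/4$.

Changing one atom changes $F(P)$ by at most $4/n$. By McDiarmid's inequality, $F(P)$ exceeds its mean by $t=b/(2q\sqrt k)$ with probability at most $e^{-nt^2/16}=e^{-\Omega(k^3)}$. The function $F$ is $4$-Lipschitz in the operator norm, and the rank-$k$ projections have a $(t/4)$-net of size $e^{O(k^2\log k)}$. Hence, with probability at least $0.9$,
\[
\PCal_k^2\le\tfrac2q(1-b\xi)+2t\le\tfrac2q(1-b\xi/2).
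\]
With positive probability, therefore, $\SCal_k^2-\PCal_k^2\ge b\xi/(2q)$. Since $\|C\|_\infty\le4$, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

It suffices to obtain error $O(\epsilon)$. Scale and translate so that $\|C\|_\infty=1$ and all atoms have norm at most $2$.

\paragraph{Reducing the dimension.} Let $p=\lceil 2k/\epsilon^2\rceil$, and skip this step if $d\le p$. We have $\Sigma=Y^\top Y$, where $Y$ has the rows $\sqrt{r_i}(x_i-\bar x)^\top$, $\sqrt{c_j}(y_j-\bar y)^\top$ and $(\bar x-\bar y)^\top$, and $\bar x,\bar y$ are the means. In $nd\poly(p)$ operations, Frequent Directions \cite{Lib} computes $\hat Y\in\br^{p\times d}$ with $0\preceq\Sigma-\hat Y^\top\hat Y\preceq(2\Delta/p)I$. Let $P$ be the orthogonal projection onto a $p$-dimensional subspace $\mathcal E$ that contains the rows of $\hat Y$. By Lemma \ref{lem:dom}, for all $\pi\in\Pi$ and $U\in\M$,
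\[
\|V_\pi^{1/2}(I-P)U\|_F^2\le4k/p\le2\epsilon^2 .
\]
Hence $f(PU)\ge f(U)-O(\epsilon)$. The matrix $PUU^\top P$ is dominated by the projection onto a $k$-dimensional subspace of $\mathcal E$. So restricting the columns of $U$ to $\mathcal E$ loses $O(\epsilon)$, and we may replace the atoms by their coordinates in $\mathcal E$.

\paragraph{Reducing the number of atoms.} Replace each measure by the empirical measure of $n'$ independent samples. For fixed $U$, let $W(U)$ be the $1$-Wasserstein distance between the projections of a measure and of its sample. Splitting the ball of radius $2$ in $\br^k$ into $J=O(1/\epsilon)^k$ cells of diameter $\epsilon$ gives $\E W(U)\le\epsilon+O(\sqrt{J/n'})$. By McDiarmid's inequality, $W(U)$ exceeds its mean by $\epsilon$ with probability $e^{-\Omega(n'\epsilon^2)}$.

The function $W$ is $4$-Lipschitz in the operator norm, and the reduced Stiefel manifold has an $\epsilon$-net of size $O(1/\epsilon)^{pk}$. So for some $n'=O(1/\epsilon)^{k+5}$, with probability at least $0.9$ we have $\sup_UW(U)=O(\epsilon)$ for both measures. The squared distance is Lipschitz on the ball, so $f$ then changes by $O(\epsilon)$ uniformly in $U$.

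Finally, run Algorithm \ref{alg:CTR} on the reduced instance. By Theorem \ref{thm:main}(i), this takes $2^{O(k^2/\epsilon)}\poly(n',p,1/\epsilon)=2^{O(k^2/\epsilon)}$ operations. Mapping the output back to $\br^d$ completes the proof. \qed

\end{document}
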